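# Hammerstein system identification without stability: a critical growth exponent for the impulse response

Claude

*Autonomous unpublished manuscript*

The non-linear characteristic of a discrete-time, multiple-input Hammerstein system is estimated when the linear subsystem is unknown and need not be stable. The input and the noises are mutually independent i.i.d. sequences, and the noises and the output of the non-linearity have finite variance. An estimate combining kernel weights with the logarithm of the output periodogram is proposed. If the system starts at rest and its non-zero impulse response is $O(\exp n^\alpha)$ with $\alpha<1/3$, the estimate recovers a non-constant characteristic, up to an affine transformation, almost surely at almost every point. With the window kernel, no input density is needed. The exponent cannot be raised: for $\alpha>1/3$ no estimate is consistent, even in probability, for all such impulse responses. This is already so for Gaussian input, Gaussian inner noise and two candidate characteristics. The case $\alpha=1/3$ is not decided.

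## 1. Introduction

A Hammerstein system is a memoryless non-linearity $m$ followed by a linear filter with impulse response $\{g_i\}$. Noise enters between the two blocks and at the output, and only the input and output of the cascade are measured. We ask how much must be assumed about the filter if $m$ is to be recovered.

Early work, beginning with Narendra and Gallman (1966), took $m$ to be a polynomial. Greblicki and Pawlak (1986, 1987) removed this restriction by treating $m$ as a regression function. The main theorem of their 1987 paper states that a kernel estimate converges to $m$ in probability almost everywhere, provided that the input has a density and the filter is an asymptotically stable state-space system. The approach was developed further by Krzyżak (1990) and Greblicki and Pawlak (2008, 2017). Almost sure convergence of recursive algorithms was obtained by Chen (2004) and, with rates and for unknown orders, by Mu *et al.* (2017). The non-parametric convergence results known to us all assume a stable filter, usually $\sum|g_i|<\infty$, so that the contribution of past inputs can be averaged out as a stationary noise.

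We show that stability is unnecessary. Theorem 1 gives one estimate which recovers $m$ almost surely, up to shift and scale, whenever the system starts at rest and $0\ne g$, $g_n=O(\exp n^\alpha)$, $\alpha<1/3$. This includes poles of any multiplicity on the unit circle, fractional integrators of any order, and unbounded impulse responses with no structure at all. Stable systems in the steady state are also covered. Theorems 2 and 3 show that no estimate can do the same for any $\alpha>1/3$.

Several of our tools are borrowed. Taking logarithms of a spectrum to separate a filter from its input is the cepstral idea of Bogert *et al.* (1963). Lemma 1 is an approximate integration by parts in the manner of Stein (1972), and Lemma 3 uses the doubling argument of Domar (1957). For the negative result we condition Gaussian power series by means of Blaschke products, following Peres and Virág (2005) and Matsumoto and Shirai (2013). Lemma 6 is in the spirit of Taqqu's (1977) bounds for products of functions of weakly correlated Gaussian variables.

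## 2. Problem statement and preliminaries

Let $\{U_n\}$, $\{\xi_n\}$ and $\{\eta_n\}$ be mutually independent i.i.d. sequences. The input $U_n\in\mathbb R^d$ has an arbitrary distribution $\mu$. The noises have zero mean and finite, possibly zero, variance. The Borel function $m$ satisfies $Em^2(U_0)<\infty$. We observe $(U_n,Y_n)$, $n\ge0$, where

$$W_n=m(U_n)+\xi_n,\qquad Y_n=\sum_{i=0}^n g_iW_{n-i}+\eta_n+\tau_n. \tag{1}$$

For $\alpha>0$, let $\mathcal G_\alpha$ be the class of real sequences $g$, not identically zero, with $g_n=O(\exp n^\alpha)$. Two regimes are considered:

(a) the system starts *at rest*: $\tau_n=0$;

(b) the system is stable and in the *steady state*: $\sum|g_i|<\infty$ and $\tau_n=\sum_{i>n}g_iW_{n-i}$.

The systems of Greblicki and Pawlak (1987) belong to (b).

Let $K$ be a bounded non-negative Borel kernel. We call $u$ *regular* if

$$\liminf_{h\to0}h^{-d}EK\Big(\frac{u-U_0}h\Big)>0,\qquad \lim_{h\to0}\frac{E\{m(U_0)K((u-U_0)/h)\}}{EK((u-U_0)/h)}=m(u). \tag{2}$$

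For the window kernel, i.e. the indicator of the unit ball, $\mu$-almost every point is regular, whatever $\mu$ is (Devroye 1981). If $\mu$ has a density, the same holds whenever $\int K>0$ and $K(u)=O(\|u\|^{-d-\delta})$ for some $\delta>0$ (Wheeden and Zygmund 1977, Theorem 9.13).

Since a constant factor can be moved from one block to the other, we normalize the characteristic. Fix regular points $u_0,u_1$ with $m(u_0)\ne m(u_1)$. Our target is

$$m^*(u)=\frac{m(u)-m(u_0)}{m(u_1)-m(u_0)}.$$

The existence of such points implies $\operatorname{var}W_0>0$.

For complex $|z|<1$ and a sequence $x$, put

$$N=N(z)=\frac1{1-|z|^2},\quad a_i(z)=N^{-1/2}z^i,\quad x(z)=\sum_{i\ge0}x_iz^i,\quad x[z]=\sum_{i\ge0}a_i(z)x_i,$$

and write $G(z)=\sum g_iz^i$. Then $\sum|a_i|^2=1$, and (1) becomes $Y[z]=G(z)W[z]+\eta[z]+\tau[z]$. Let

$$s(z,w)=\sum_i a_i(z)\overline{a_i(w)}=\frac{(N(z)N(w))^{-1/2}}{1-z\bar w}.$$

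By $\operatorname{av}$ we denote the mean over a circle centred at $0$. By $\langle\cdot\rangle_k$ we denote the area mean over the annulus $A_k=\{2^k\le N<2^{k+1}\}$. Parseval's identity gives, on averaging in $w$,

$$\operatorname{av}|s(z,w)|^2\le\frac1{\max\{N(z),N(w)\}},\qquad \operatorname{av}|s(w,\bar w)|^2\le\frac1{N(w)}. \tag{3}$$

The positive constants $C$ and $c$ may change from line to line. Since $|z|^i\le e^{-i/(2N)}$, every $g\in\mathcal G_\alpha$ with $\alpha<1$ satisfies

$$\log|G(z)|\le CN^\beta,\qquad \beta=\frac\alpha{1-\alpha}. \tag{4}$$

Note that $\alpha<1/3$ means $\beta<1/2$.

## 3. Non-linear subsystem identification

Choose positive numbers $h(k)$ with

$$h(k)\to0,\qquad k^{-1}\log h(k)\to0, \tag{5}$$

for example $h(k)=1/k$. Stage $k$ of the algorithm uses the first $4^k$ observations. Put

$$K_{k,u}(x)=K\Big(\frac{u-x}{h(k)}\Big),\qquad \bar K_{k,u}=4^{-k}\sum_{i<4^k}K_{k,u}(U_i),\qquad \hat\varphi_{k,u}=\frac{K_{k,u}}{\bar K_{k,u}}-\frac{K_{k,u_0}}{\bar K_{k,u_0}},$$

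$$\hat L_k(z)=\log\Big(1+\Big|\sum_{i<4^k}a_i(z)Y_i\Big|^2\Big),$$

$$T_k(u)=\Big\langle \hat L_k\sum_{i,j<4^k,\ i\ne j}\bar a_ia_j\,\hat\varphi_{k,u}(U_i)\,\hat\varphi_{k,u_1}(U_j)\Big\rangle_k .$$

By the symmetry $z\mapsto\bar z$, $T_k(u)$ is real. The estimate is

$$\hat m_n(u)=\frac{\sum_{k\ge1:\,4^k\le n}k^2\,T_k(u)}{\sum_{k\ge1:\,4^k\le n}k^2\,T_k(u_1)}. \tag{6}$$

A fraction with zero denominator is read as zero. The estimate requires no knowledge of $g$, $\alpha$, $\mu$ or the noise distributions.

**Theorem 1**

Let the assumptions of § 2 and (5) hold, in regime (a) or (b). If $g\in\mathcal G_\alpha$ for some $\alpha<1/3$, then

$$\hat m_n(u)\to m^*(u)\quad\text{almost surely}$$

at every regular point $u$. In particular, for the window kernel and any input distribution $\mu$, this holds at $\mu$-almost every $u$.

In regime (b) the condition on $g$ says only that $g\ne0$. The recovery of the scale of $m$ in that regime is discussed in § 7.

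## 4. Proof of Theorem 1

In regime (b), $\tau$ is independent of the triples $(U_n,\xi_n,\eta_n)$, $n\ge0$. Moreover, $|\tau_n|\le\sum_i|g_i||W_{n-i}|$, so the ergodic theorem gives $\sup_n n^{-1}\sum_{i<n}\tau_i^2<\infty$ almost surely. We condition on $\tau$. In both regimes it is then deterministic, with

$$\operatorname{av}|\tau[z]|^2\le C,\qquad |\tau[z]|\le CN^{1/2}. \tag{7}$$

For $z\in A_k$ define

$$R=2^{k/20},\quad D=\max\{1,|G|/R\},\quad \gamma=G/D,\quad V=Y[z]/D,$$

$$L=\log(1+|Y[z]|^2),\qquad \kappa=\frac{|\gamma|^2}{(1+|V|^2)^2}.$$

Lemma 2 will show that $T_k(u)$ is approximately proportional to $\langle\kappa\rangle_k$, and Lemma 4 that $\sum k^2\langle\kappa\rangle_k$ diverges.

**Lemma 1**

Let $z\in A_k$ and $X=\sum b_i\varphi(U_i)$, where $|b_i|=|a_i(z)|$, $|\varphi|\le1$ and $E\varphi(U_0)=0$. Let $Z=\text{const}+\sum Z_i$ be a real random vector of fixed dimension, where $Z_i$ is a function of $(U_i,\xi_i,\eta_i)$ and $E|Z_i|^2\le CR^2|a_i|^2$. Let $\Xi$ be a $C^2$ function such that $\Xi$ and $\nabla\Xi$ are integrable at $Z-Z_i$. Suppose that, on the segment from $Z-Z_i$ to $Z$, its second derivatives are bounded by a variable independent of $(U_i,\xi_i,\eta_i)$ with mean at most $M$. Then

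$$\Big|E\{X\Xi(Z)\}-\sum_qE\{XZ^{(q)}\}\,E\partial_q\Xi(Z)\Big|\le CMR^22^{-k/2}.$$

*Proof.*

Expand $\Xi$ about $Z-Z_i$. By independence and $E\varphi(U_i)=0$,

$$E\{\varphi(U_i)\Xi(Z)\}=E\{\varphi(U_i)Z_i\}\cdot E\nabla\Xi(Z-Z_i)+O(MR^2|a_i|^2).$$

Replacing $E\nabla\Xi(Z-Z_i)$ by $E\nabla\Xi(Z)$ causes an error of the same order. Multiply by $b_i$, sum, and use $\sum|a_i|^3\le2^{-k/2}$. □

**Lemma 2**

Let $\varphi,\psi$ be real Borel functions bounded by $1$ with $E\varphi(U_0)=E\psi(U_0)=0$. Put $m_\varphi=E\{\varphi(U_0)m(U_0)\}$ and $Q=\sum_{i\ne j}\bar a_ia_j\varphi(U_i)\psi(U_j)$. There are $C$ and $\varepsilon>0$, independent of $k,\varphi,\psi$, such that

$$E\big|\langle LQ\rangle_k-m_\varphi m_\psi\langle\kappa\rangle_k\big|\le C2^{-\varepsilon k}.$$

*Proof.*

It suffices to prove the bound for the mean over each circle $|z|=r$ in $A_k$. Put $\Phi=\sum a_i\varphi(U_i)$, $\Psi=\sum a_i\psi(U_i)$ and $v_0=E\{\varphi(U_0)\psi(U_0)\}$. By Hoeffding's inequality, each moment of $\Phi$, $\Psi$ and $Q$ is bounded uniformly. Also

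$$E|Q-(\bar\Phi\Psi-v_0)|^2\le\sum|a_i|^4\le2^{-k}. \tag{8}$$

Let $F(v)=\log(1+|v|^2)-\log(1+16^{-k}|v|^2)$. Then $0\le F\le Ck$, and the derivatives of $F$ of orders one to four are bounded uniformly in $k$. We have

$$L=2\log D+F(V)+e_1-e_2,$$

where

$$e_1=\log(1+16^{-k}|V|^2),\qquad e_2=\log\frac{1+|V|^2}{D^{-2}+|V|^2}.$$

*The term $2\log D$.* Let $\ell_j$ be its Fourier coefficients on the circle. Then

$$\operatorname{av}(2Q\log D)=N^{-1}\sum_{i\ne j}r^{i+j}\ell_{i-j}\,\varphi(U_i)\psi(U_j).$$

Summands with different sets $\{i,j\}$ are uncorrelated. By Parseval's identity and (4), the second moment is at most $2N^{-1}\sum|\ell_j|^2\le CN^{2\beta-1}$, a negative power of $N$.

*The terms $e_1$ and $e_2$.* We have $0\le e_1\le4^{-k}|V|$ and, by (7), $E|V|^2\le CR^22^k$. Hence $E|e_1Q|\le C2^{-k}$.

The term $e_2$ vanishes unless $|\gamma|=R$, and

$$0\le e_2\le\min\{CN^\beta,\ \log(1+|V|^{-2})\}.$$

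For i.i.d. non-degenerate $W_i$ and real $b_i$, the Kolmogorov–Rogozin inequality (Rogozin 1961) gives

$$\sup_xP\Big\{\Big|\sum b_iW_i-x\Big|\le t\Big\}\le\frac{C(t+\sup|b_i|)}{(\sum b_i^2)^{1/2}}.$$

One of the sequences $\operatorname{Re}a_i$, $\operatorname{Im}a_i$ has sum of squares at least $1/2$. Thus $P\{|V|\le t\}\le C(t/R+N^{-1/2})$ when $|\gamma|=R$. Take $p>1$ with $p\beta<1/2$. Integrating the tail of $e_2$ gives

$$Ee_2^p\le C(R^{-1}+N^{p\beta-1/2}).$$

By Hölder's inequality, $E|e_2Q|\le C2^{-\varepsilon k}$.

*The term $F(V)$.* Let $\partial,\bar\partial$ be the complex derivatives and put

$$\Delta(z)=F(V)(\bar\Phi\Psi-v_0)-m_\varphi m_\psi|\gamma|^2\,\partial\bar\partial F(V).$$

We have $|\gamma|^2\partial\bar\partial F(V)=\kappa+O(R^216^{-k})$. In view of (8), it remains to bound $\operatorname{av}\Delta$.

Let $z'$ lie on the same circle, and mark quantities at $z'$ by primes. Put

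$$\sigma=2^{-k/2}+|s(z,\bar z)|+|s(z,z')|+|s(z,\bar z')|.$$

Then

$$E\bar\Phi\Psi=v_0,\qquad E\bar\Phi V=\gamma m_\varphi,\qquad E\Psi\bar V=\bar\gamma m_\psi.$$

The moments $E\bar\Phi\bar V$ and $E\Psi V$ are $O(R\sigma)$. So are the mixed moments of $\bar\Phi$ or $\Psi$ with $V',\Phi',\Psi'$ or their conjugates.

Apply Lemma 1 to $Z=(V,\Psi,V',\Phi',\Psi')$ twice: first with $X=\bar\Phi$ and $\Xi=\Psi F(V)\bar\Delta'$, then with $X=\Psi$ and $\Xi=\partial F(V)\bar\Delta'$. The derivatives of $\Xi$ up to order two are at most $CkR^2(1+|\Psi|+|\Phi'|+|\Psi'|)^3$, and the factor $k$ is absent in the second case. Each of $\Psi,\Phi',\Psi'$ changes by at most $1$ along the segments in Lemma 1, so the lemma applies. Since $k\le CR$, we obtain

$$E\{(\bar\Phi\Psi-v_0)F(V)\bar\Delta'\}=\gamma m_\varphi E\{\Psi\,\partial F(V)\bar\Delta'\}+O(R^5\sigma),$$

$$E\{\Psi\,\partial F(V)\bar\Delta'\}=\bar\gamma m_\psi E\{\partial\bar\partial F(V)\bar\Delta'\}+O(R^4\sigma).$$

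Hence $|E\Delta\bar\Delta'|\le CR^5\sigma$. Averaging over $z,z'$ and using (3), we get

$$E|\operatorname{av}\Delta|^2\le CR^52^{-k/2}=C2^{-k/4}.\qquad\square$$

The function $G$ may be very small on most of each annulus. The next lemma shows that enough of the disc is left.

**Lemma 3**

For some $c_0\in(0,1]$, the set

$$\Omega=\{z:\ \pi/4<\arg z<3\pi/4,\ |G(z)|>c_0,\ |\tau[z]|\le1/c_0\}$$

satisfies $\sum k^2\langle1_\Omega\rangle_k=\infty$.

*Proof.*

We use the theorem of Lusin and Privalov (1925): a function analytic in the disc, with non-tangential limit zero on a set of positive length, vanishes identically. Consider the arc $\pi/3<\arg\zeta<2\pi/3$ of the unit circle.

In regime (b), $G$ is continuous on the closed disc and non-zero somewhere on this arc. By (7) and Chebyshev's inequality, $\liminf\langle1_\Omega\rangle_k>0$ for small $c_0$.

In regime (a), for an integer $j\ge1$, let $S_k$ be the set of $\zeta$ in the arc for which some $z\in A_k$ satisfies $|z-\zeta|<j2^{-k}$ and $|G(z)|>e/j$. If $\sum_k|S_k|$ were finite for every $j$, the Borel–Cantelli lemma would give non-tangential limit zero almost everywhere on the arc. So fix $j$ with $\sum|S_k|=\infty$ and put $c_0=1/j$.

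A maximal $2^{-k-2}$-separated set of such points $z$ has at least $c2^k|S_k|$ elements. The open discs of radius $2^{-k-3}$ around them are disjoint. For large $k$, they lie in the sector defining $\Omega$ and in $A_{k-1}\cup A_k\cup A_{k+1}$. The subharmonic function $v=\log^+(|G|/c_0)$ exceeds $1$ at each centre. By (4), it is at most $2^k$ on the discs.

Put $t=2^{-k-3}/(k+2)$. Suppose that $\{v>0\}$ occupies area less than $\pi t^2/2$ in one of the discs. By the sub-mean-value inequality we can then, starting from the centre, make $k+1$ steps of length at most $t$, each at least doubling $v$. This contradicts $v\le2^k$. Each disc therefore meets $\Omega$ in area at least $c4^{-k}k^{-2}$. Since $A_k$ has area $\pi2^{-k-1}$,

$$\langle1_\Omega\rangle_{k-1}+\langle1_\Omega\rangle_k+\langle1_\Omega\rangle_{k+1}\ge c|S_k|/k^2.\qquad\square$$

**Lemma 4**

Almost surely, $\sum k^2\langle\kappa\rangle_k=\infty$.

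*Proof.*

Let $z\in\Omega\cap A_k$ with $k$ large, so that $c_0\le|\gamma|\le R$. Put

$$X=V/\gamma=W[z]+(\eta[z]+\tau[z])/G(z).$$

Identifying $\mathbb C$ with $\mathbb R^2$, we have

$$\kappa\ge\kappa_0:=|\gamma|^2e^{-2|V|^2}=\frac1{8\pi}\int_{\mathbb R^2}e^{-|t|^2/(8|\gamma|^2)}e^{\mathrm i\,t\cdot X}\,dt. \tag{9}$$

There is $t_0>0$ such that $|Ee^{\mathrm itW_0}|\le e^{-ct^2}$ for real $|t|\le2t_0$. For $z,z'\in\Omega$ on one circle, $|s(z,\bar z')|\le1/N$. Consequently $\sum(t\cdot a_i)^2\ge|t|^2/4$, and

$$|Ee^{\mathrm i\,t\cdot X}|\le e^{-c|t|^2}\qquad\text{for }|t|\le t_02^{k/2}.$$

The remaining $t$ contribute at most $R^2\exp(-c2^k/R^2)\to0$ to (9).

Take any sequence in $\Omega$ with $k\to\infty$. Along a subsequence, $1/|\gamma|$, $1/G(z)$ and $\tau[z]$ converge. Since $EW[z]\to0$, $s(z,\bar z)\to0$ and $\sup|a_i|\to0$, Lindeberg's theorem shows that $X$ then has a non-degenerate Gaussian limit. By dominated convergence in (9), $E\kappa_0$ has a positive limit along the subsequence. Hence $E\kappa_0\ge c$ on $\Omega\cap A_k$ for all large $k$.

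If $z,z'\in\Omega$ lie on one circle and $|s(z,z')|\le1/4$, then

$$\sum(t\cdot a_i+t'\cdot a_i')^2\ge(|t|^2+|t'|^2)/4.$$

The same estimates, applied to the product of two integrals (9), give $E\kappa_0\kappa_0'\le C$. By (3), pairs with $|s(z,z')|>1/4$ form a fraction at most $16/N$ of all pairs on the circle, and for them $\kappa_0\kappa_0'\le R^4$. Minkowski's inequality in the radius now yields

$$\big(E\langle1_\Omega\kappa_0\rangle_k^2\big)^{1/2}\le C\langle1_\Omega\rangle_k+CR^22^{-k/2}.$$

By Lemma 3, the partial sums of $\sum k^2\langle1_\Omega\kappa_0\rangle_k$ have means tending to infinity. Their $L_2$ norms are eventually at most a constant times their means. By the Paley–Zygmund inequality, this series diverges with positive probability, and so does $\sum k^2\langle\kappa\rangle_k$.

Changing finitely many triples $(U_i,\xi_i,\eta_i)$ changes $\kappa$ by $O(R^32^{-k/2})$ on $A_k$. Divergence is therefore a tail event and has probability one. □

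*Proof of Theorem 1.*

Let $\varphi_{k,u}$ be $\hat\varphi_{k,u}$ with the sample means $\bar K$ replaced by their expectations. It has mean zero. By (2) and (5),

$$\sup|\varphi_{k,u}|\le2^{o(k)},\qquad m_{\varphi_{k,u}}\to m(u)-m(u_0).$$

Chebyshev's inequality and the Borel–Cantelli lemma give $|\bar K_{k,u}-E\bar K_{k,u}|\le2^{-0.9k}$ eventually, almost surely. Hence

$$\sup|\hat\varphi_{k,u}-\varphi_{k,u}|\le2^{-0.9k+o(k)}.$$

The same statements hold for $u_1$.

On $A_k$ we have $|a_i|\le\exp(-i2^{-k-2})$, while $E|Y_i|\le C(i+1)\exp i^\alpha$. Thus $\sum_i\exp(-i2^{-k-2})|Y_i|$ has mean at most $\exp(C2^{\beta k})$, and its part with $i\ge4^k$ has mean $O(\exp(-c2^k))$. So almost surely, for large $k$ and uniformly on $A_k$,

$$\hat L_k\le2^{k/2},\qquad |\hat L_k-L|\le2^{-k}.$$

For bounded sequences $x,y$, Parseval's identity gives

$$\operatorname{av}\Big|\sum_{i\ne j}\bar a_ia_jx_iy_j\Big|\le2\sup|x_i|\,\sup|y_j|.$$

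In $T_k(u)$ we now replace $\hat\varphi$ by $\varphi$, extend the double sum to infinity, and replace $\hat L_k$ by $L$. By the preceding bounds, the total error is at most $2^{-0.4k+o(k)}$.

Apply Lemma 2 to $\varphi_{k,u}$ and $\varphi_{k,u_1}$, each divided by a bound of size $2^{o(k)}$. By Markov's inequality and the Borel–Cantelli lemma, for some $\varepsilon'>0$, almost surely,

$$T_k(u)=\big[(m(u)-m(u_0))(m(u_1)-m(u_0))+o(1)\big]\langle\kappa\rangle_k+O(2^{-\varepsilon'k}).$$

The same formula holds with $u=u_1$. The errors remain summable after multiplication by $k^2$. Since $\kappa\ge0$, Lemma 4 and Toeplitz's lemma show that the ratio (6) tends to $m^*(u)$. □

## 5. The critical exponent

Above the exponent $1/3$, the linear subsystem can make the whole output record almost independent of the input. In this section and the next, the system starts at rest, $U_0$ is standard normal in $\mathbb R^d$, and $\xi_0$ is standard normal. The output noise is as in § 2 and may be absent. We write $d_{TV}$ for the total variation distance between laws.

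**Theorem 2**

In this setting, let $\alpha>1/3$ and $\varepsilon>0$. There is a random impulse response $g$, independent of the input and the noises and almost surely in $\mathcal G_\alpha$, such that

$$d_{TV}\big((U_n,Y_n)_{n\ge0},\ (U_n,g_n+\eta_n)_{n\ge0}\big)\le\varepsilon$$

for every $m$ for which $m(U_0)$ is standard normal.

Let $m_0(u)=u^{(1)}$, the first coordinate of $u$. Let $m_1(u)=u^{(1)}$ for $|u^{(1)}|\le2$, and $m_1(u)=-u^{(1)}$ otherwise. For $u_0=0$ and $u_1=(1,0,\dots,0)$, both characteristics satisfy $m^*=m$.

**Theorem 3**

In the same setting, let $\alpha>1/3$. There is no sequence of estimates $\tilde m_n$, jointly measurable in $u$ and the observations, such that, for both $m\in\{m_0,m_1\}$ and every $g\in\mathcal G_\alpha$,

$$\tilde m_n(u)\to m(u)\quad\text{in probability for almost every }u.$$

*Proof.*

Suppose there is one, and consider the statistic

$$\mu\{u:u^{(1)}>2,\ \tilde m_n(u)>0\}\big/\mu\{u:u^{(1)}>2\}.$$

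For each $g$, its mean tends to $1$ under $m_0$ and to $0$ under $m_1$. By bounded convergence, this remains true for the random $g$ of Theorem 2. Both $m_0(U_0)$ and $m_1(U_0)$ are standard normal, so the two means differ by at most $2\varepsilon$. For $\varepsilon<1/2$ this is a contradiction. □

## 6. Proof of Theorem 2

We hide the zeros of $W(z)$ among random zeros of $G(z)$, and then hide the zero-free factor of $W$ in that of $G$. Fix $b\in(1/2,1)$ with $b/(1+b)<\alpha$. Put $\theta_n=m(U_n)$, so that $W=\theta+\xi$, where $\theta$ and $\xi$ are independent standard Gaussian sequences.

Partition the unit disc into Whitney dyadic squares $S$, with side $\ell_S$ comparable to $1/N$ on the concentric square $3S$, which also lies in the disc. There are $O(2^k)$ squares of side $2^{-k}$. We need two elementary facts.

(G1) If a centred Gaussian vector $(X_1,\dots,X_k)$, with blocks of dimension at most four, has covariance at most $C_0$ times the identity, then

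$$E\prod(1+|X_i|)^q\le C(q,C_0)^k.$$

Indeed, $(1+|x|)^q\le C\exp(|x|^2/(4C_0))$.

(G2) If $f$ is a centred Gaussian analytic function with $E|f(z)|^2\le CN^{2q}$, then almost surely $|f(z)|=O(N^q\log2N)$ throughout the disc.

Indeed, $\sup_S|f|^2$ is at most a constant times the mean of $|f|^2$ over $2S$. Jensen's inequality gives $E\exp(c\,\ell_S^{2q}\sup_S|f|^2)\le C$, and the Borel–Cantelli lemma applies.

Let $\mathbb D^+=\{|z|<1,\ \operatorname{Im}z\ge0\}$. Let $\nu$ be $N^2$ times area on the open half-disc plus $N$ times length on $(-1,1)$. Thus $\nu(S)\le C$. Define

$$Jf(z)=\big(f[z],\ N^{-3/2}f'(z)-\bar zf[z]\big)\in\mathbb C^2.$$

Differentiating $E\xi(x)\overline{\xi(y)}=1/(1-x\bar y)$ shows that $E\{J\xi(x)J\xi(x)^*\}$ is the identity matrix and that

$$\|E\{J\xi(x)J\xi(y)^*\}\|\le C|s(x,y)|,\qquad \|E\{J\xi(x)J\xi(y)^T\}\|\le C|s(x,\bar y)|. \tag{10}$$

We shall also use the identity $1-|(x-y)/(1-\bar yx)|^2=|s(x,y)|^2$, and the inequality $|s(x,\bar y)|\le|s(x,y)|$ for $x,y\in\mathbb D^+$.

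For $M\ge3$ put $\omega(z)=M\log^22N(z)$. Let $\mathcal E$ be the event that $1+|J\theta(z)|^2\le\omega(z)$ throughout the disc. By (G2), $P(\mathcal E)\to1$ as $M\to\infty$.

Let $Z$ now denote the zero set of $W(z)$ in $\mathbb D^+$. The zeros are almost surely simple. Given $\theta$, their joint intensity with respect to Lebesgue measure at distinct points $x_1,\dots,x_k$ is given by the Kac–Rice formula (Azaïs and Wschebor 2009, Chapter 6). It equals the density of $(W(x_i))_i$ at zero times

$$E\Big\{\prod_i|W'(x_i)|^{n_i}\ \Big|\ \theta,\ W(x_1)=\dots=W(x_k)=0\Big\},$$

where $n_i=1$ for real $x_i$ and $n_i=2$ otherwise. Let $\rho(x_1,\dots,x_k)$ be this intensity taken with respect to $\nu^k$. Put

$$p(w,v)=\frac{e^{-|w_0|^2/v}(v+|w_1|^2)}{\pi v}\quad\text{for }w=(w_0,w_1)\in\mathbb C^2,\qquad p_\theta(x)=p(J\theta(x),1).$$

With $\rho(\emptyset)=1$, define the centred intensities

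$$\tilde\rho_k(x_1,\dots,x_k)=\sum_{I\subset\{1,\dots,k\}}\rho(x_I)\prod_{i\notin I}(-p_\theta(x_i)).$$

**Lemma 5**

For distinct points $y_1,\dots,y_l$ of the disc,

$$\prod_{i<j}(1-|s(y_i,y_j)|^2)\ \Big(E\prod_i|\xi[y_i]|^4\Big)^{1/2}\le C^l.$$

*Proof.*

Put $q_i=\sum_j|s(y_i,y_j)|^2\ge1$. Carleson's embedding theorem (Garnett 1981, Chapter II) states the following. Suppose that, for every arc $I$, the points $y$ of a set with $y/|y|\in I$ and $1-|y|\le|I|$ satisfy $\sum(1-|y|)\le q|I|$. Then $\sum_y|f[y]|^2\le Cq\|f\|^2$ for all $f\in\ell^2$.

We verify the hypothesis, up to a constant, for $\{y_i:q_i\le q\}$. Assign to each point the arc of length $1-|y_i|$ centred at $y_i/|y_i|$, with any centre if $y_i=0$. Among the points counted for $I$, select disjoint arcs greedily, longest first. The arc of each counted $y_j$ meets the arc of a selected $y_i$ which is at least as long, and then

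$$1-|y_j|\le C(1-|y_i|)|s(y_i,y_j)|^2.$$

Summation gives the bound $Cq|I|$.

Grouping the $q_i$ dyadically, we obtain $\sum|f[y_i]|^2/q_i^2\le C\|f\|^2$. The vector $(\xi[y_i]/q_i)_i$ thus has bounded covariance, and (G1) gives $E\prod|\xi[y_i]|^4\le C^l\prod q_i^4$. The first product in the lemma is at most $\prod e^{-(q_i-1)/2}$, and $q^2e^{-q/2}$ is bounded. □

**Lemma 6**

For distinct $x_1,\dots,x_k\in\mathbb D^+$, put $r_i=|s(x_i,\bar x_i)|+\sum_{j\ne i}|s(x_i,x_j)|$. With an absolute constant $C$,

$$E\rho(x_1,\dots,x_k)^2\le C^k,\qquad E\{1_{\mathcal E}\,\tilde\rho_k^2\}\le\prod_{i=1}^kC\omega(x_i)^2r_i.$$

*Proof.*

Let $I=\{i:r_i\le c_1\}$, where $c_1<1$ is a small absolute constant. The points $x_i$, $i\in I$, are not real. For $I_1$ disjoint from $I$, put

$$T=\sum_{I_2\subset I}\rho(x_{I_1\cup I_2})\prod_{i\in I\setminus I_2}(-p_\theta(x_i)).$$

There are at most $2^k$ sets $I_1$. Also $p_\theta\le\omega$ on $\mathcal E$, $\omega\ge1$, and $r_i>c_1$ outside $I$. It therefore suffices to show

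$$E\{1_{\mathcal E}T^2\}\le C^k\prod_{i\in I}\omega(x_i)^2r_i. \tag{11}$$

*The points of $I_1$.* Let $y_1,\dots,y_l$ be these points together with the conjugates of the non-real ones, and put

$$B(z)=\prod_j\frac{z-y_j}{1-\bar y_jz}.$$

Multiplication by $B$ is an isometry of the real space $\ell^2$. Let $P_1$ and $P_2$ be the projections onto the orthogonal complements of $B\ell^2$ and $B^2\ell^2$. These complements are finite-dimensional and consist of geometrically decaying sequences, so the projections can be applied to $\theta$ and $\xi$. The series $\xi-P_j\xi$ has the law of $B^j\xi$ and is independent of $P_j\xi$.

The condition $W(x_i)=0$, $i\in I_1$, means $P_1\xi=-P_1\theta$. Given $\theta$ and this condition, $\xi$ has the law of

$$\xi^\circ=\xi-P_1\xi-P_1\theta.$$

When $\theta$ is integrated out, $\xi^\circ$ has the law of $\xi$. Moreover, $\theta+\xi^\circ=B\tilde W$, where $\tilde W$ has the law of $\sqrt2\,\xi$. Cauchy's determinant formula gives

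$$\det\Big(\frac1{1-y_i\bar y_j}\Big)=\prod_i|B'(y_i)|=\prod_iN(y_i)\prod_{i<j}(1-|s(y_i,y_j)|^2).$$

Given $\theta$, the density of $(W(x_i))_{i\in I_1}$ at zero is at most $C^l$ divided by the square root of this determinant. Multiply that density by the Jacobian $\prod|B'(y_i)\tilde W(y_i)|$ and divide by the density $\prod N(y_i)$ of $\nu^{|I_1|}$. The result $F_1$ satisfies

$$F_1\le C^l\prod_{i<j}(1-|s(y_i,y_j)|^2)^{1/2}\prod_i|\tilde W[y_i]|.$$

By Lemma 5, $EF_1^4\le C^l$. This calculation holds for any index set. Applied to all $k$ points, where $\rho=E\{F_1|\theta\}$, it gives the first assertion of the lemma. Note that $F_1$ depends only on $\theta$ and $P_2\xi$, since $\xi-P_2\xi$ has double zeros at the $y_j$.

*The points of $I$.* Let $\chi=1$ or $\chi=B^2$. Then

$$J(\chi f)=\begin{pmatrix}\chi&0\\ \chi'/N&\chi\end{pmatrix}Jf.$$

At $x_i$, $i\in I$, the Schwarz–Pick inequality gives $|\chi'|/N\le1-|\chi|^2\le4r_i$. The matrix is thus within $Cr_i$ of a unimodular scalar.

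Let $\Sigma_\chi$ be the real covariance matrix of $(J(\chi\xi)(x_i))_{i\in I}$. By (10), its diagonal blocks are within $Cr_i$ of $\frac12\mathbf 1$, where $\mathbf 1$ is the $4\times4$ identity. Its other blocks have norm at most $C|s(x_i,x_j)|$. Diagonal dominance gives, with $t_i=C_1r_i$ and an absolute constant $C_1\ge1$,

$$\bigoplus_{i\in I}\frac{1-t_i}2\mathbf 1\ \le\ \Sigma_\chi\ \le\ \bigoplus_{i\in I}\frac{1+t_i}2\mathbf 1. \tag{12}$$

Take $c_1=1/(2C_1)$, so that $t_i\le1/2$.

We have $\xi^\circ=P_2\xi^\circ+(\xi-P_2\xi)$, and the last term is independent of $(\theta,P_2\xi)$. The lower bound in (12), with $\chi=B^2$, allows us to split independent components off this term. On an enlarged probability space,

$$J\xi^\circ(x_i)=d_i+\sqrt{1-t_i}\,\zeta_i,\qquad i\in I,$$

where the $\zeta_i$ are independent standard complex Gaussian vectors in $\mathbb C^2$, independent of $(\theta,P_2\xi,(d_i))$. Unconditionally, $(d_i)$ is centred Gaussian. By the upper bound in (12), with $\chi=1$, the covariance of $(d_i/\sqrt{t_i})$ is at most the identity.

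Integrating out the $\zeta_i$ in the Kac–Rice formula, we get

$$\rho(x_{I_1\cup I_2})=E\Big\{F_1\prod_{i\in I_2}p(J\theta(x_i)+d_i,\,1-t_i)\,\Big|\,\theta\Big\}.$$

Consequently

$$T=E\Big\{F_1\prod_{i\in I}\big[p(J\theta(x_i)+d_i,\,1-t_i)-p(J\theta(x_i),1)\big]\,\Big|\,\theta\Big\}.$$

For $1/2\le v\le1$ we have $|\nabla p(w,v)|\le C(1+|w|^2)$. On $\mathcal E$, the $i$th bracket is therefore at most

$$C\omega(x_i)\sqrt{t_i}\,(1+|d_i|/\sqrt{t_i})^3$$

in modulus. Now (11) follows from the Jensen and Cauchy–Schwarz inequalities, (G1) and $EF_1^4\le C^l$. □

**Lemma 7**

Let $\Lambda\ge\lambda N^b$ be a locally bounded Borel function, and let $\Gamma$ be an independent Poisson process with intensity $\Lambda\nu$. Let $\mathsf P_\theta$ be the Poisson law with intensity $(\Lambda+p_\theta)\nu$. For fixed $M$, uniformly in $\Lambda$,

$$E\big\{1_{\mathcal E}\,d_{TV}\big(\operatorname{law}(Z+\Gamma\,|\,\theta),\ \mathsf P_\theta\big)\big\}\to0\quad\text{as }\lambda\to\infty.$$

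*Proof.*

Put $\Lambda'=\Lambda+p_\theta$ and

$$v(\theta)=\sum_{k\ge1}\frac1{k!}\int\frac{\tilde\rho_k^2}{\prod_i\Lambda'(x_i)}\,d\nu^k.$$

Let $\sigma=C\lambda^{-1}\omega^2N^{-b}\nu$. By Lemma 6,

$$E\{1_{\mathcal E}v(\theta)\}\le\sum_{k\ge1}\frac1{k!}\int\prod_ir_i\,d\sigma^k.$$

The real segment has $\sigma$-measure $O(1/\lambda)$. Since $b>1/2$,

$$\int N^{-1/2}d\sigma\le\frac{C(M)}\lambda\sum_k(k+1)^42^{k(1/2-b)}=O(1/\lambda).$$

From these two facts, $|s|\le1$ and (3), we obtain, with $\delta=C(M)/\lambda$,

$$\sup_y\int|s(x,y)|\,d\sigma(x)\le\delta,\qquad \int|s(x,\bar x)|\,d\sigma(x)\le\delta,\qquad \iint|s|^2\,d\sigma^2\le\delta^2.$$

Expand $\prod r_i$ into $k^k$ terms, one for each map of $\{1,\dots,k\}$ into itself. In each term, integrate out the vertices outside the cycles of the map, leaves first. Each contributes at most $\delta$, and so does each fixed point. A cycle of length $l\ge2$ contributes the trace of the $l$th power of an operator with Hilbert–Schmidt norm at most $\delta$, hence at most $\delta^l$. Therefore

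$$E\{1_{\mathcal E}v(\theta)\}\le\sum_{k\ge1}\frac{k^k\delta^k}{k!}\le\sum_{k\ge1}(e\delta)^k\to0.$$

It remains to bound the distance by $v(\theta)^{1/2}$ when this is finite. Let $\mathcal I_k$ be the multiple Wiener–Itô integrals under $\mathsf P_\theta$ (Last and Penrose 2017, Chapters 12 and 18). Integrals of different orders are orthogonal, and $E\mathcal I_k(f)^2=k!\|f\|^2$ for symmetric $f\in L_2((\Lambda'\nu)^k)$. For compactly supported $f$ with values in $(-1,0]$,

$$e_f:=e^{-\int f\Lambda'd\nu}\prod_x(1+f(x))=\sum_{k\ge0}\frac{\mathcal I_k(f^{\otimes k})}{k!},$$

the product being over the points of the configuration. The variable

$$\mathcal L=1+\sum_{k\ge1}\frac1{k!}\,\mathcal I_k\big(\tilde\rho_k/\Lambda'^{\otimes k}\big)$$

has mean $1$ and variance $v(\theta)$. Furthermore,

$$\int\mathcal Le_f\,d\mathsf P_\theta=\sum_{k\ge0}\frac1{k!}\int\tilde\rho_kf^{\otimes k}d\nu^k=e^{-\int fp_\theta d\nu}\,E\Big\{\prod_{x\in Z}(1+f(x))\,\Big|\,\theta\Big\}.$$

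By the first bound of Lemma 6, the series converge absolutely for almost every $\theta$, simultaneously for all such $f$. The right-hand side is the conditional mean of $e_f$ evaluated at $Z+\Gamma$. Generating functionals determine finite measures, so $\mathcal L$ is the density of $\operatorname{law}(Z+\Gamma|\theta)$ with respect to $\mathsf P_\theta$. The bound follows from the Cauchy–Schwarz inequality. □

The remaining dependence on $\theta$ is removed by making the intensity random.

**Lemma 8**

For each $\lambda>0$ there is a random function $\Lambda$ with $\lambda N^b\le\Lambda\le C\lambda N^b$ such that, for every fixed $\theta$ in $\mathcal E$,

$$d_{TV}(\Lambda+p_\theta,\ \Lambda)\le C(M)/\lambda.$$

*Proof.*

Let $e_{S,j}$, $j\in\mathbb Z^2$, be the real trigonometric system on $2S$, with $\sup|e_{S,j}|=1$. Let $X_{S,j}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. On $S$ put

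$$\Lambda=C_2\lambda\ell_S^{-b}\Big(1+c_2\sum_j(1+|j|)^{-3}X_{S,j}e_{S,j}\Big).$$

For small $c_2$ and large $C_2$, the stated bounds on $\Lambda$ hold.

Rescale $2S$ to the unit square. On $\mathcal E$, Cauchy's estimates bound the derivatives of $p_\theta$ up to order five by $C(M)\log^{12}(2/\ell_S)$. Multiplying by a fixed smooth cut-off equal to $1$ on $S$, we see that on $S$ the function $p_\theta$ is a series in the $e_{S,j}$ with coefficients at most $C(M)\log^{12}(2/\ell_S)(1+|j|)^{-5}$.

Adding $p_\theta$ to $\Lambda$ thus amounts to shifting the $X_{S,j}$. The squares of the shifts sum to at most

$$\frac{C(M)}{\lambda^2}\sum_k(k+1)^{24}2^{k(1-2b)}\sum_j(1+|j|)^{-4}\le\frac{C(M)}{\lambda^2}.$$

The square root of the density of $X_{S,j}$ is Lipschitz with compact support. A shift by $t$ therefore has squared Hellinger distance at most $Ct^2$. Squared Hellinger distance is subadditive over products, and $d_{TV}$ is at most a constant times the Hellinger distance. □

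We pass from zeros to functions by canonical products of the type used by Tsuji (1956). Put

$$w_x(z)=\frac{1-|x|^2}{1-\bar xz},\qquad E_x(z)=\begin{cases}(1-w_x(z))e^{w_x(z)},&|x|\ge1/2,\\ z-x,&|x|<1/2.\end{cases}$$

For a configuration $\Gamma$ in $\mathbb D^+$ with $\sum_{x\in\Gamma}N(x)^{-2}<\infty$, let $\Pi_\Gamma$ be the product of the $E_x$ over its points and the conjugates of its non-real points. The product converges, has real coefficients, and has exactly these zeros. Also $\Pi_{\Gamma+\Gamma'}=\Pi_\Gamma\Pi_{\Gamma'}$.

We have $|w_x|\le2$ and $\log|E_x|\le C|w_x|^2$. The quantity $|w_x(z)|^2=|s(x,z)|^2N(z)/N(x)$ changes by a bounded factor as $x$ ranges over a square $S$. Hence (3) gives

$$\sum_{S:\ \ell_S=2^{-k}}\ \sup_{x\in S}|w_x(z)|^2\le C\min\{1,2^{-k}N(z)\}. \tag{13}$$

**Lemma 9**

Almost surely $W=\pm\Pi_Z\exp H_W$, where $H_W(z)=\sum h_nz^n$ has real coefficients and

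$$\|H_W\|_*^2:=\sum_{n\ge0}(n+1)^{1-2b}h_n^2<\infty.$$

*Proof.*

By the first bound of Lemma 6, the number of zeros in a square $S$ has a uniformly bounded second moment. So $\sum_{x\in Z}N(x)^{-2}<\infty$ almost surely. The quotient $W/\Pi_Z$ has no zeros and is real on $(-1,1)$, which gives the factorization.

Let $\mathcal D$ be the disc of radius $(1-|z|)/4$ about $z$. The mean of $|\log|E_x||$ over $\mathcal D$ is at most $C|w_x(z)|^2$. Indeed, $|w_x|$ changes by a bounded factor on $\mathcal D$. If $|w_x(z)|$ is below a small constant, the claim follows from Taylor's formula. Otherwise it follows from $|w_x|\le2$ and the local integrability of the logarithm, since

$$|1-w_x(\zeta)|\ge\frac{|x|\,|x-\zeta|}{|x-\zeta|+1-|\zeta|^2}.$$

For $|x|<1/2$ the claim is immediate, because $|w_x|\ge1/2$.

Next, $W[\zeta]$ is centred Gaussian with $E|W[\zeta]|^2=2$, so $E\log^2|W(\zeta)|\le C\log^22N(\zeta)$. Apply the mean-value property on $\mathcal D$ to the harmonic function $\operatorname{Re}H_W=\log|W|-\log|\Pi_Z|$. Minkowski's inequality and (13) yield

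$$E(\operatorname{Re}H_W(z))^2\le C\log^22N(z).$$

By Parseval's identity, $\sum_{n\le N}Eh_n^2\le C\log^22N$ for $N\ge2$. Since $2b>1$, we get $E\|H_W\|_*^2<\infty$. □

*Proof of Theorem 2.*

Draw $\Lambda$ as in Lemma 8 and, given $\Lambda$, a Poisson process $\Gamma$ with intensity $\Lambda\nu$. Independently, take a fair random sign $\iota$ and

$$H(z)=\lambda\sum_{n\ge0}(n+1)^{b-1/2}X_nz^n,$$

with independent standard normal $X_n$. All these objects are independent of the input and the noises. Let $g$ be the coefficient sequence of

$$G=\iota\,\Pi_\Gamma\,e^H.$$

By Poisson tail bounds and the Borel–Cantelli lemma, almost surely $\Gamma(S)\le C\lambda\ell_S^{-b}$ for all but finitely many $S$. Since $b<1$, the product $\Pi_\Gamma$ converges, and (13) gives $\log|\Pi_\Gamma|\le CN^b$ with a random constant. By (G2), $|H|=O(N^b\log2N)$. Cauchy's inequality on the circle $N=n^{1/(1+b)}$ now gives

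$$\log|g_n|\le Cn^{b/(1+b)}\log n$$

for large $n$. Hence $g\in\mathcal G_\alpha$ almost surely.

By Lemma 9, the output before the addition of $\eta$ has generating function

$$GW=\pm\iota\,\Pi_{Z+\Gamma}\,e^{H+H_W}.$$

Given $(U,\xi,\Gamma)$, the sign $\pm\iota$ is fair and independent of $H$. Under the same conditioning, the Gaussian laws of $H+H_W$ and $H$ are at distance at most $\|H_W\|_*/\lambda$. Therefore

$$d_{TV}\big((U,GW),\ (U,\iota\,\Pi_{Z+\Gamma}e^H)\big)\le E\min\{1,\|H_W\|_*/\lambda\}\to0\quad\text{as }\lambda\to\infty.$$

The law of $Z$ given $U$ depends only on $\theta$. Lemma 7, applied conditionally on $\Lambda$, and Lemma 8 give

$$\limsup_{\lambda\to\infty}d_{TV}\big((U,Z+\Gamma),\ (U,\Gamma)\big)\le1-P(\mathcal E).$$

The pair $(\iota,H)$ is independent of $(U,Z,\Gamma)$. Choosing first $M$ and then $\lambda$ large, we obtain $d_{TV}((U,GW),(U,G))\le\varepsilon$. These choices involve only the law of $(\theta,\xi)$, so they do not depend on $m$. Adding the independent noise $\eta$ cannot increase the distance. □

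## 7. Concluding remarks

Greblicki and Pawlak (1987) fix the scale of $m$ by assuming $g_0=1$. In regime (b) that scale can also be recovered almost surely. Take a bounded Borel function $\varphi$ with $c_\varphi=\operatorname{cov}[\varphi(U_0),m(U_0)]\ne0$. In the numerator of (6), use $\varphi$ minus its sample mean in place of $\hat\varphi_{k,u}$. The proof of Theorem 1 shows that the ratio then tends to $c_\varphi/(m(u_1)-m(u_0))$. By the ergodic theorem, the sample covariance of $Y_i$ and $\varphi(U_i)$ tends to $c_\varphi$. This determines $m(u_1)-m(u_0)$, and hence $m$ itself when $m(u_0)=0$. For unstable subsystems we claim only the recovery of $m^*$.

We have given no rate of convergence for (6), and the borderline class $\mathcal G_{1/3}$ remains open. Theorem 3 concerns subsystems known only through a growth bound. It does not exclude identification under faster growth when more structure, such as a finite order, is available.

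## References

Azaïs, J.-M., and Wschebor, M., 2009, *Level Sets and Extrema of Random Processes and Fields* (Hoboken: Wiley).

Bogert, B. P., Healy, M. J. R., and Tukey, J. W., 1963, *Proceedings of the Symposium on Time Series Analysis*, edited by M. Rosenblatt (New York: Wiley), p. 209.

Chen, H.-F., 2004, *I.E.E.E. Trans. autom. Control*, 49, 1641.

Devroye, L., 1981, *Ann. Statist.*, 9, 1310.

Domar, Y., 1957, *Ark. Mat.*, 3, 429.

Garnett, J. B., 1981, *Bounded Analytic Functions* (New York: Academic Press).

Greblicki, W., and Pawlak, M., 1986, *I.E.E.E. Trans. autom. Control*, 31, 74; 1987, Hammerstein system identification by non-parametric regression estimation, *Int. J. Control*, 45, 343; 2008, *Nonparametric System Identification* (Cambridge University Press); 2017, *I.E.E.E. Trans. Inf. Theory*, 63, 4746.

Krzyżak, A., 1990, *I.E.E.E. Trans. Inf. Theory*, 36, 141.

Last, G., and Penrose, M., 2017, *Lectures on the Poisson Process* (Cambridge University Press).

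Lusin, N., and Privalov, I., 1925, *Ann. sci. Éc. norm. sup.*, 42, 143.

Matsumoto, S., and Shirai, T., 2013, *Electron. J. Probab.*, 18, no. 49 (arXiv:1212.6108).

Mu, B., Chen, H.-F., Wang, L. Y., Yin, G., and Zheng, W. X., 2017, *I.E.E.E. Trans. autom. Control*, 62, 3277.

Narendra, K. S., and Gallman, P. G., 1966, *I.E.E.E. Trans. autom. Control*, 11, 546.

Peres, Y., and Virág, B., 2005, *Acta Math.*, 194, 1 (arXiv:math/0310297).

Rogozin, B. A., 1961, *Theor. Probability Appl.*, 6, 94 and 97.

Stein, C., 1972, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 2, 583.

Taqqu, M. S., 1977, *Z. Wahr. Verw. Geb.*, 40, 203.

Tsuji, M., 1956, *J. Math. Soc. Japan*, 8, 7.

Wheeden, R. L., and Zygmund, A., 1977, *Measure and Integral* (New York: Dekker).
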